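# Optimal Transport Regression Is Ill-Posed Beyond Dimension One: The Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the regression map of the optimal transport model for distribution-on-distribution regression can be estimated at the isotonic rate $N^{-1/3}$, and Dirac covariates are least favourable. We show that in every dimension $d\ge2$ the model is polynomially harder than its Dirac submodel, in which the rate $N^{-1/(d+2)}$ is attainable. Up to one logarithmic factor, the minimax rate is $N^{-1/(2d+4)}$ for Lipschitz optimal maps. It is $N^{-1/(4d+8)}$ for arbitrary optimal maps when the mean covariate has a bounded density. A sieved Fréchet least squares estimator attains both rates.

## 1. Introduction

When one probability distribution is regressed on another, the non-linearity of the sample space can be handled by passing to a tangent space [6], or by linking the two distributions through a transport map. Ghodrati and Panaretos [8] took the second route. On the real line they obtained the rate $N^{-1/3}$ with no smoothness assumption. In [9] they proved it optimal, by observing that Dirac covariates reduce the model to isotonic regression. Thus general covariates are no harder than points, and the model is not ill-posed. Their extension to $\mathbb R^d$ [10] shows that the map remains identifiable. Its rates, however, concern only the prediction error, require Hölder smoothness, and have no matching lower bound. Here we determine how well the map itself can be estimated in $\mathbb R^d$.

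Let $\Omega\subset\mathbb R^d$ be compact and convex, with non-empty interior and diameter $D$. One observes completely $N$ independent pairs of measures $(\mu_i,\nu_i)$ satisfying

$$\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i).\tag{1}$$

Here $T_0:\Omega\to\Omega$ is an unknown optimal map, and the $T_{\epsilon_i}$ are random optimal maps whose mean is the identity. The covariates have law $P_M$, called the design, and mean $Q=\int\mu\,dP_M(\mu)$. As in [9], the loss is the $L^2(Q)$ norm. It dominates the prediction error

$$\rho(T,T_0)=\Big(\int d_{\mathcal W}^2(T\#\mu,T_0\#\mu)\,dP_M(\mu)\Big)^{1/2},$$

where $d_{\mathcal W}$ is the quadratic Wasserstein distance. The two agree if $d=1$ or if the covariates are Dirac measures. Given a finite set $\mathcal N$ of maps, the sieved Fréchet least squares estimator is

$$\hat T_N\in\arg\min_{T\in\mathcal N}M_N(T),\qquad M_N(T)=\frac1{2N}\sum_{i=1}^Nd^2_{\mathcal W}(T\#\mu_i,\nu_i).\tag{2}$$

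Our upper bounds combine known ideas. The variance inequality of Chewi et al. [7], already used in [10], gives prediction error $N^{-1/(d+2)}$. Optimal maps depend on their targets with Hölder exponent $1/2$ when they are Lipschitz (Gigli [11]), and $1/4$ when the source has a bounded density (Mérigot [14]; see also [5]). For examples of instability, and for the sharpness of such exponents, see [13, 19].

The contribution of this paper is the lower bound, which shows that both losses are incurred in full, one on top of the other. Instability alone does not suggest this. Balakrishnan [1] turns unstable examples into lower bounds for estimating a transport map from a sample. In our model, the analogous two-point argument hides a displacement of size $N^{-1/2}$ in the noise. We must instead hide one prescribed displacement, present in every observation, of size nearly $N^{-1/(d+2)}$. This is possible because a response does not record which part of the covariate each piece of its mass came from. We use that ambiguity to turn the displacement into the common parity of many nuisance parameters. We then hide the parity by moment matching, a method that goes back to [12, 4] and was applied to uncoupled isotonic regression in [15].

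## 2. Regularity Conditions

A Borel map $T:\Omega\to\mathbb R^d$ is *optimal with modulus* $\alpha\ge0$ if it has a potential $\varphi$ such that

$$\varphi(x')\ge\varphi(x)+\langle T(x),x'-x\rangle+\tfrac\alpha2|x'-x|^2,\qquad x,x'\in\Omega.\tag{3}$$

Let $\mathcal T$ be the set of maps $\Omega\to\Omega$ satisfying (3) with $\alpha=0$. Let $\mathcal T_L\subset\mathcal T$ consist of the restrictions of $L$-Lipschitz gradients of convex functions on $\mathbb R^d$. Fix $\lambda\in(0,1)$ and $\sigma,L,\Lambda>0$. Constants $c,C>0$ may depend on these and on $\Omega$, but never on $N$.

**Assumption 2.1.** The covariates $\mu_i$ are i.i.d. probability measures on $\Omega$.

**Assumption 2.2.** The error maps are i.i.d., jointly measurable and independent of the covariates. Each is optimal with a random modulus $\alpha\ge0$. With $\Xi=\sup_\Omega|T_\epsilon-\mathrm{id}|$,

$$\mathbb ET_\epsilon(y)=y\ \text{ for all }y\in\Omega,\qquad\mathbb E\alpha\ge\lambda,\qquad\mathbb Ee^{\Xi/\sigma}\le2.$$

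**Assumption 2.3.** One of the following holds:

- (a) $T_0\in\mathcal T_L$;
- (b) $T_0\in\mathcal T$, and $Q$ has a Lebesgue density at most $\Lambda$.

The quantity $\mathbb E\alpha$ is the constant in the variance inequality of [7, 10]. Some condition of this kind is needed when $d\ge2$. If $T_\epsilon(y)=d\,y_je_j$ with $j$ uniform, the response depends only on the coordinate marginals of $T_0\#\mu$, and $T_0$ need not be identifiable. The tail condition covers bounded errors and the Gaussian translations of [9]. Case (a) places no restriction on the design, and case (b) allows discontinuous maps.

## 3. Minimax Rate

For each case of Assumption 2.3, define

$$R_N=\inf_{\hat T}\ \sup\ \Big(\mathbb E\|\hat T-T_0\|^2_{L^2(Q)}\Big)^{1/2}.$$

The infimum is over all estimators. The supremum is over all designs, error laws and maps satisfying Assumptions 2.1–2.3.

**Theorem 3.1.** *Let $d\ge2$. There is $\Lambda_0=\Lambda_0(\Omega)$ such that, for $\Lambda\ge\Lambda_0$ and all large $N$,*

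$$\begin{aligned}\text{(a)}\qquad&c\,N^{-\frac1{2d+4}}(\log N)^{-1}\le R_N\le C\,N^{-\frac1{2d+4}},\\ \text{(b)}\qquad&c\,N^{-\frac1{4d+8}}(\log N)^{-3/4}\le R_N\le C\,N^{-\frac1{4d+8}}.\end{aligned}$$

*Each lower bound holds for a single known design, depending on $N$, whose covariates are absolutely continuous and whose mean $Q$ has density at most $\Lambda_0$. The error maps may be taken uniformly bounded and uniformly Lipschitz.*

Let $\mathcal N$ be a minimal $N^{-1/(d+2)}$-net of $\mathcal T_L$ in the uniform norm in case (a), and of $\mathcal T$ in the Lebesgue $L^2$ norm in case (b).

**Corollary 3.2.** *In both cases the estimator (2) is minimax optimal up to a factor $\log N$. With Dirac covariates its root mean squared error is at most $CN^{-1/(d+2)}$, so these covariates are not least favourable for any $d\ge2$.*

The error maps in our lower bound have modulus zero with a small fixed probability. A polynomial gap remains when this is excluded.

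**Proposition 3.3.** *Let $d\ge2$ and $\Lambda\ge\Lambda_0$. In case (b), the minimax risk is at least $cN^{-1/(d+4)}$ even for covariates with at most two atoms and one known error law satisfying $\lambda I\preceq DT_\epsilon\preceq2I$ almost surely.*

We do not determine the exact exponent under that stronger condition on the errors, nor the exact powers of $\log N$ in Theorem 3.1.

### Proof of the upper bounds

We show that

$$\mathbb E\rho^2(\hat T_N,T_0)\le CN^{-2/(d+2)}.\tag{4}$$

Lemma 4.2 and Jensen's inequality then give both upper bounds. Corollary 3.2 follows from (4) and the lower bounds.

Fix $T\in\mathcal T$, and write $\beta=T\#\mu$, $\beta_0=T_0\#\mu$, $r=d_{\mathcal W}(\beta,\beta_0)$ and

$$Z_T=\tfrac12d_{\mathcal W}^2(\beta,\nu)-\tfrac12d_{\mathcal W}^2(\beta_0,\nu).$$

Let $\phi$ be the potential of $T_\epsilon$, and put $f=\frac12|\cdot|^2-\phi$. Integrating $\mathrm{id}-T_\epsilon$ along segments shows that $f(y')-f(y)$ has mean zero for all $y,y'\in\Omega$. For any coupling $\pi(dy,dy')$ of $\beta_0$ and $\beta$, inequality (3) gives

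$$\frac12\int\big(|y'-T_\epsilon y|^2-|y-T_\epsilon y|^2\big)\,d\pi\ge\int f\,d(\beta-\beta_0)+\frac\alpha2r^2.\tag{5}$$

By gluing, every coupling of $\nu$ and $\beta$ is the law of $(T_\epsilon y,y')$ under some such $\pi$. Taking $\beta=\beta_0$ shows that $T_\epsilon$ transports $\beta_0$ optimally to $\nu$. Hence $Z_T$ is the infimum over $\pi$ of the left side of (5). If $\pi$ is an optimal coupling of $\beta_0$ and $\beta$, that left side has conditional mean $r^2/2$ given $\mu$. Therefore

$$\tfrac\lambda2\rho^2(T,T_0)\le\mathbb EZ_T\le\tfrac12\rho^2(T,T_0).$$

The triangle inequality gives $|Z_T|\le r(D+\Xi)$. Since $r\le D$ and $\Xi$ is independent of $\mu$, we have $\mathbb E|Z_T|^k\le k!\,C^k\rho^2(T,T_0)$ for $k\ge2$. By Bernstein's inequality [18, Lemma 2.2.11], with probability at least $1-2e^{-t}$ every $T\in\mathcal N$ satisfies

$$|M_N(T)-M_N(T_0)-\mathbb EZ_T|\le\tfrac\lambda4\rho^2(T,T_0)+C\,\frac{t+\log|\mathcal N|}N.$$

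On this event,

$$\tfrac\lambda4\rho^2(\hat T_N,T_0)\le\min_{T\in\mathcal N}\|T-T_0\|^2_{L^2(Q)}+2C\,\frac{t+\log|\mathcal N|}N.$$

The minimum is at most $CN^{-2/(d+2)}$, and $\log|\mathcal N|\le CN^{d/(d+2)}$ by Lemma 4.1. Integrating the tail bound proves (4). ∎

### Proof of the lower bounds

We construct two hypotheses $s=\pm1$. Each covariate has three parts.

- The *chain* is common to all covariates. A small displacement of its image, with sign determined by $s$, forces a large change in the map.
- The *comb* varies between covariates. The position of its image is an integer $J$ with $(-1)^J=s$.
- The *relay* connects the two. One kind of error confuses its image with that of the chain, and another confuses it with that of the comb.

As a result, the responses will depend on $s$ only through noisy observations of the integers $J$.

We work in $\mathbb R^d$ and rescale into $\Omega$ at the end. Let $p\le1/8$ be a small constant, let $N$ be large, and put

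$$m=\big\lceil(N/p^2)^{1/(d+2)}\big\rceil,\quad h=\frac1m,\quad K=\lceil\log_2N\rceil,\quad\delta=\frac h{100K},\quad\tau=p\delta,\quad\theta=p\tau.$$

Set $u=e_1-e_2$ and $v=e_1+e_2$, and use the coordinates $z=\langle u,x\rangle$ and $t=\langle v,x\rangle$. A set described in terms of $(t,z)$ is understood to have $x_3,\dots,x_d\in[0,1]$.

A *system with margin* $\kappa\ge0$ is a finite family of affine functions $A_i$, with slopes $y_i$, and of bounded sets $X_i$, such that

$$A_i(x)>A_j(x)+\kappa|y_i-y_j|^2\qquad(x\in X_i,\ j\ne i).\tag{6}$$

By Lemma 4.3, some optimal map then equals $y_i$ on $X_i$ for every $i$. It is $1/(2\kappa)$-Lipschitz if $\kappa>0$.

**Step 1: the chain.** Let $n$ be the largest even integer with $n^{-2}\ge28\tau$, so that $n^{-2}\asymp\tau$. Take $a=0$ in case (a) and $a=1$ in case (b). For $|j|\le n$, define

$$F_j=\frac jn\,t-\frac{j^2}{2n^2}+\xi_jz+sa\theta j,\qquad\xi_j=\begin{cases}-s\theta,&j\text{ even},\\ \tau,&j\text{ odd}.\end{cases}$$

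The slope of $F_j$ is $(j/n)v+\xi_ju$, and

$$F_{j+1}-F_j=w_j+s\theta\big((-1)^jz+a\big),\qquad w_j=\frac tn-\frac{j+1/2}{n^2}+(-1)^j\tau z.$$

For $-n\le j<n$, put

$$X_j^\pm=\{|w_j|\le\theta,\ \pm(-1)^jz\in[3,4]\}.$$

These sets are disjoint, do not depend on $s$, and have volume $n\theta\asymp1/n$. On $X_j^\pm$ we have, for every $i$,

$$\pm s(F_{j+1}-F_j)\ge\theta,\qquad\Big|F_{i+1}-F_i+\frac{i-j}{n^2}\Big|\le14\tau\le\frac1{2n^2}.\tag{7}$$

So the maximising index $j^*$ on $X_j^-$ is $j$ if $s=1$ and $j+1$ if $s=-1$. On $X_j^+$ the two choices are reversed. Summing the increments in (7) gives $F_{j^*}-F_i\ge c(i-j^*)^2/n^2$, while the slopes differ by at most $C|i-j^*|/n$. Thus the $F_j$ form a system with a positive margin independent of $N$.

*Case (a).* Let $\mu^*$ be uniform on the union of all the $X_j^\pm$. On its support, let $S_s$ be the slope of the maximising function. For either value of $s$, the pair $X_j^+,X_j^-$ is assigned to the pair of indices $j,j+1$. Also

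$$\|S_+-S_-\|^2_{L^2(\mu^*)}\ge n^{-2}\ge ch/K.\tag{8a}$$

*Case (b).* Discard the sets $X_j^+$. Add the function $F_*=z-5$ and the two sets

$$Z_\pm=\big\{\pm t\in[2,3],\ \big|z-|t|-\tfrac92\big|\le n\theta/2\big\},$$

each of volume $n\theta/2$. On $X_j^-$ we have $F_*\le-1<F_0$, so the maximiser there is unchanged. On $Z_\pm$ we have $z\in[6,8]$ and $\pm(F_{j+1}-F_j)\ge1/n-17\tau>0$ for all $j$. Moreover,

$$F_{\pm n}-F_*=\pm sn\theta-s\theta z-\big(z-|t|-\tfrac92\big)$$

has sign $\pm s$ once $n>16$. We obtain a system with margin zero, with the following maximising indices.

| | $X_j^-$, $-n\le j<n$ | $Z_+$ | $Z_-$ |
|---|---|---|---|
| $s=1$ | $j$ | $n$ | $*$ |
| $s=-1$ | $j+1$ | $*$ | $-n$ |

Each row uses every index exactly once. Let $\mu^*$ be the average of the uniform laws on these $2n+2$ sets, and define $S_s$ as before. Since $|S_+-S_-|\ge1$ on $Z_\pm$,

$$\|S_+-S_-\|^2_{L^2(\mu^*)}\ge\frac1{n+1}\ge c\sqrt{h/K}.\tag{8b}$$

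In both cases $\mu^*$ has density at most $C$, the mass assigned to each index is independent of $s$, and the even indices together receive mass $1/2$. We call the atoms of $S_s\#\mu^*$ with even index *moving*, and all the others *fixed*.

**Step 2: relays and combs.** For $1\le\ell\le m$, the relay $Y_\ell=\{|t-\ell h|\le h/4,\ z\in[0,1]\}$ carries the function

$$\ell h\,t-\tfrac12(\ell h)^2+s\langle\tau e_1+\theta u,x\rangle.$$

On $Y_\ell$ this exceeds the function with index $\ell'$ by at least $(\ell-\ell')^2h^2/4$. The relays therefore form a system with margin $1/9$.

The combs are indexed by $\iota\in\{1,\dots,m\}^d$. Choose integers $J_\iota\in\{0,\dots,K\}$ with $(-1)^{J_\iota}=s$. For $|j|\le K$, put

$$B_{\iota j}=2J_\iota-1+4j,\qquad b_{\iota j}=\delta(B_{\iota j}+2p\operatorname{sgn}B_{\iota j}).$$

Then $\delta\le|b_{\iota j}|\le7K\delta\le h/10$, and consecutive $b_{\iota j}$ differ by between $4\delta$ and $5\delta$.

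The integers $B_{\iota j}$ take both signs and are congruent to $-s$ modulo 4. Moving each of them two units away from zero leaves exactly one gap in the progression, at $s$. This gives the identity on which the proof rests:

$$\{B_{\iota j}+2\operatorname{sgn}B_{\iota j}:|j|\le K\}\cup\{s\}=2J_\iota+\{4i-3:-K\le i\le K+1\}.\tag{9}$$

Let $q_\iota$ be the convex piecewise affine function with $q_\iota(0)=0$, successive slopes $b_{\iota j}$, and kinks at $(j+\frac12)\delta$ for $-K\le j<K$. Denote its affine pieces by $l_{\iota j}$. The $j$th *tooth* of comb $\iota$, and its affine function, are

$$X_{\iota j}=\{|x_1-h\iota_1-j\delta|\le\delta/4,\ |x_i-h\iota_i|\le h/10\text{ for }i\ge2\},$$

$$A_{\iota j}(x)=\langle h\iota,x\rangle-\tfrac12|h\iota|^2+l_{\iota j}(x_1-h\iota_1).$$

To check (6), let $x\in X_{\iota j}$. With $k=|j-j'|$,

$$A_{\iota j}(x)-A_{\iota j'}(x)\ge4\delta^2\sum_{i=1}^k\big(i-\tfrac34\big)\ge k^2\delta^2,$$

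and the slopes differ by at most $5k\delta$. If $\iota'\ne\iota$, put $k=|\iota-\iota'|\ge1$. We have $\|x-h\iota\|_\infty\le h/10$ and $\|\iota-\iota'\|_1\le k^2$. Also $l_{\iota'j'}\le q_{\iota'}$, and both $q_\iota$ and $q_{\iota'}$ are $h/10$-Lipschitz. Hence

$$A_{\iota j}(x)-A_{\iota'j'}(x)\ge h^2\Big(\frac{k^2}2-\frac{k^2}{10}-\frac k{10}-\frac1{50}\Big)\ge\frac{h^2k^2}4,$$

and the slopes differ by at most $6hk/5$. So the teeth form a system with margin $1/26$.

**Step 3: the maps and the design.** The sets, slopes and intercepts of the three systems are bounded by a constant depending only on $d$. To translate a system by a vector $q$, replace each set $X$ by $X+q$ and each function $A$ by $A(x-q)+\langle q,x\rangle-|q|^2/2$. This adds $q$ to the slopes and preserves the margin.

Translate the chain by $-Rv$, the relays by $0$, and the combs by $Re_2$, keeping the same notation. Between systems translated by $q$ and $q'$, the difference $A_i(x)-A_j(x)$ in (6) is at least $\frac12|q-q'|^2-C(1+|q-q'|)$. The slopes differ by at most $|q-q'|+C$. Thus, for $R=R(d)$ large, the union is a system, and in case (a) it has a positive margin independent of $N$. Let $T_{s,J}$ be the resulting optimal map. On the support of $\mu^*$ it equals $S_s$, whatever $J=(J_\iota)$ is.

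We also take $R\ge4$, and large enough that the three families of slopes lie in three fixed disjoint closed balls. Fix a smooth compactly supported $\omega$ with $\nabla\omega=e_1$ on the ball containing the slopes of the teeth, and $\nabla\omega=0$ on the other two.

Write $U(X)$ for the uniform law on $X$. Let $P_M$ be uniform on the $m^d$ measures

$$\mu^\iota=\frac1{2K+4}\Big(\sum_{|j|\le K}U(X_{\iota j})+U(Y_{\iota_1})+2\mu^*\Big).$$

This design does not depend on $s$ or $J$. In $T_{s,J}\#\mu^\iota$, each tooth and the relay become single atoms of mass $1/(2K+4)$. The moving atoms have this same mass in total.

A tooth has volume of order $h^d/K$, and a relay has volume of order $h$, with constants depending only on $d$. The chain contributes at most $C/K$ to the density of $Q$. For large $N$, that density is therefore bounded in terms of $d$ alone.

**Step 4: the errors.** Define

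$$\gamma_s(r)=\begin{cases}s,&|r|\le1/2,\\ r+2(1-p)\operatorname{sgn}r,&1\le|r|\le8K,\\ r,&|r|\ge10K,\end{cases}$$

and interpolate linearly on the remaining intervals. For $1\le\ell\le m$ and $|r|\le10K$, put $g_s(\ell h+\delta r)=\ell h+\delta\gamma_s(r)$. At all other points put $g_s(r)=\max(r,-2)$.

Let $f_s(r)$ be $4r-2s\tau$ truncated to $[-\tau,\tau]$. Then

$$f_s(r)=-s\tau\quad(|r|\le\tau/4),\qquad f_s(r)=\tau\operatorname{sgn}r\quad(|r|\ge\tau).$$

Both $g_s$ and $f_s$ are non-decreasing and 8-Lipschitz. Set $\chi(r)=\min\{(r+2)_+,1\}$ and

$$H_s(y)=y-p\,g_s(y_1)e_1-p\,f_s(\langle u,y\rangle)u.$$

Let $V\sim N(0,p^2/(4K))$ and $W=V\mathbf 1\{|V|\le p\}$. Independently, let $E$ equal $0,1,2$ with probabilities $1-2p,p,p$. The error map is

$$T_\epsilon(y)=\begin{cases}(1-2p)^{-1}\big(H_s(y)+(1-p)W\nabla\omega(y)\big),&E=0,\\ \big(g_s(y_1)+W\chi(y_1)\big)e_1,&E=1,\\ f_s(\langle u,y\rangle)\,u,&E=2.\end{cases}$$

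Its law depends on $s$, but not on $J$ or on the covariate. It is uniformly Lipschitz, and its mean is the identity because $\mathbb EW=0$.

For $E=1,2$ it is the gradient of a convex function, since $g_s+W\chi$ and $f_s$ are non-decreasing. For $E=0$, the map $(1-2p)T_\epsilon-\mathrm{id}$ is a $C_dp$-Lipschitz gradient, where $C_d$ depends only on $d$. Consequently

$$\mathbb E\alpha\ge1-C_dp,\qquad|T_\epsilon(y)-y|\le C_d\big(p+\mathbf 1\{E\ne0\}\big)(1+|y|).\tag{10}$$

**Step 5: what a response reveals.** We claim that the response to $\mu^\iota$ is a function of

$$(\iota,\ E,\ 2\delta J_\iota+W),\tag{11}$$

and that this function is the same for both values of $s$.

The table lists the atoms $y$ of $T_{s,J}\#\mu^\iota$. Here $\ell=\iota_1$, $B=B_{\iota j}$, and $y^0$ denotes a point independent of $(s,J)$. For a tooth, $y^0=h\iota+Re_2$.

| Atom | $y$ | $g_s(y_1)$ | $f_s(\langle u,y\rangle)$ | $H_s(y)$ |
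|---|---|---|---|---|
| tooth | $y^0+b_{\iota j}e_1$ | $\ell h+\delta(B+2\operatorname{sgn}B)$ | $-\tau$ | $y^0-p\ell he_1+\theta u+(1-p)\delta Be_1$ |
| relay | $\ell hv+s(\tau e_1+\theta u)$ | $\ell h+s\delta$ | $s\tau$ | $\ell h(v-pe_1)$ |
| moving | $y^0-s\theta u$ | $-2$ | $-s\tau$ | $y^0+2pe_1$ |
| fixed | $y^0$ | $-2$ | $\tau$ | $y^0+2pe_1-\theta u$ |

For the values of $g_s$, note that $\tau+\theta\le\delta/2$ and that chain atoms have $y_1\le-2$. For the values of $f_s$, note that in the four rows $\langle u,y\rangle$ is respectively at most $-1$, equal to $s(\tau+2\theta)$, equal to $-2s\theta$, and at least $2\tau$. Also $2\theta\le\tau/4$.

- If $E=0$, the images of the relay and chain atoms do not depend on $(s,J,W)$. The image of each tooth depends on these only through $\delta B_{\iota j}+W=2\delta J_\iota+W+\delta(4j-1)$.
- If $E=1$, the chain is sent to $-2e_1$. By (9), the teeth and the relay together put equal masses on the points $(\ell h+\delta(4i-3)+2\delta J_\iota+W)e_1$, $-K\le i\le K+1$.
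- If $E=2$, the relay goes to $s\tau u$ and the moving atoms go to $-s\tau u$. Their masses are equal, so the sum does not depend on $s$. The other images are constant.

This proves the claim.

**Step 6: testing.** Under hypothesis $s$, draw the $J_\iota$ independently from $\mathrm{Bin}(K,1/2)$ conditioned on $(-1)^{J_\iota}=s$. Let $\mathbb P_s$ be the resulting law of the sample. By Step 5, it suffices to compare the laws of the $N$ triples (11).

Replacing every $W$ by $V$ changes either law by at most $2Ne^{-2K}\le2/N$ in total variation. Now condition on the first two entries of all the triples, whose law does not depend on $s$. Let $N_\iota$ be the number of occurrences of $\iota$. By Chernoff's bound, all $N_\iota\le2Nh^d$, except with probability at most $m^de^{-Nh^d/3}=o(1)$.

The groups of observations with different $\iota$ are conditionally independent. In each non-empty group the standardised mean is sufficient. Given $J_\iota$, it has law $N(a_\iota J_\iota,1)$, where $a_\iota=4\delta\sqrt{KN_\iota}/p$. On the event above,

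$$a_\iota\sqrt K=\frac{h\sqrt{N_\iota}}{25p}\le\frac{\sqrt{2Nh^{d+2}}}{25p}\le1.$$

Lemma 4.4 gives

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le m^d2^{-K}+o(1)\le m^d/N+o(1)=o(1).$$

Since $Q\ge\mu^*/(K+2)$, Lemma 4.5 shows that every estimator has maximal squared risk at least $cK^{-1}\|S_+-S_-\|^2_{L^2(\mu^*)}$. By (8a) and (8b), this is at least $ch/K^2$ in case (a) and $c\sqrt h/K^{3/2}$ in case (b). Their square roots are the asserted bounds.

**Step 7: rescaling.** All sets and slopes lie in a ball whose radius depends only on $d$. Fix an interior point $x_*$ of $\Omega$, and put $\Phi_i(x)=x_*+r_ix$ for $i=1,2$, with $0<r_2\le r_1\le1$. Replace

$$\mu^\iota\ \text{ by }\ \Phi_1\#\mu^\iota,\qquad T_{s,J}\ \text{ by }\ \Phi_2T_{s,J}\Phi_1^{-1},\qquad T_\epsilon\ \text{ by }\ \Phi_2T_\epsilon\Phi_2^{-1}.$$

The constants are chosen in this order.

1. Choose $r_1=r_1(\Omega)$ so that $\Phi_1$ maps the ball into $\Omega$. This bounds the density of $Q$ in terms of $\Omega$.
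2. By (10), $\Xi\le C_d(1+D)(p+\mathbf 1\{E\ne0\})$ for every $r_2\le1$. Choose $p$ small enough that Assumption 2.2 holds.
3. In case (a), choose $r_2$ small enough that the maps belong to $\mathcal T_L$. In case (b), take $r_2=r_1$.

The loss is multiplied by the constant $r_2$, and Theorem 3.1 follows. ∎

### Proof of Proposition 3.3

We again work up to the rescaling of Step 7, so that maps need only be defined on a fixed bounded convex set. Write $x=(x_1,x_2,x')$, and let $m=\lceil N^{1/(d+4)}\rceil$, $M=m^{d-2}$ and $a=c_0/m^2$.

Divide $[0,1]^{d-2}$ into $M$ equal cubes. Let $0\le b_i\le1$ be smooth and supported in the $i$th cube, equal to 1 on the concentric cube $C_i$ of half the side, with $\|\nabla^2b_i\|\le Cm^2$. When $d=2$, take $b_1=1$. For $\mathbf s\in\{\pm1\}^M$, put

$$\varphi_{\mathbf s}(x)=|x'|^2+\max\Big\{x_1,\ a\Big(x_2+\sum_is_ib_i(x')\Big)^2\Big\}.$$

For small $c_0$, the Hessian of $|x'|^2$ dominates the terms involving $\nabla^2b_i$. So $\varphi_{\mathbf s}$ is convex with bounded subgradients. Let $T_{\mathbf s}$ be a Borel selection of them.

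With probability $1-a$, let the covariate be a Dirac mass at a uniform point of $[\frac12,1]\times[0,1]^{d-1}$, where $T_{\mathbf s}$ does not depend on $\mathbf s$. With probability $a$, draw $x$ uniformly from $[a,2a]\times[\frac12,1]\times\bigcup_iC_i$, and put mass $\frac12$ at each of the points $(x_1,\pm x_2,x')$. The density of $Q$ is bounded in terms of $d$. For $x'\in C_i$, the two atoms are sent to

$$\big(0,\ 2as_i(1+x_2),\ 2x'\big)\qquad\text{and}\qquad(1,0,2x'),$$

and $s_i$ decides which atom goes where. Changing $s_i$ therefore changes the map by at least 1 on a set of $Q$-measure $a/M$. These sets are disjoint for different $i$.

Take $T_\epsilon=\mathrm{id}+W\nabla\omega$. Here $\omega$ is a fixed smooth compactly supported function whose gradient is $e_2$ at images of the first kind and $0$ at images of the second kind. The variable $W$ has a symmetric density with a Lipschitz square root, supported on an interval small enough for the conditions on the errors to hold.

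Changing $s_i$ affects an observation only with probability $a/M$, and then amounts to shifting $W$ by at most $8a$. The squared Hellinger distance between the two sample laws is thus at most $CNa^3/M\le Cc_0^3$. For small $c_0$, their total variation distance is at most $1/2$. Apply Lemma 4.5 to the uniform prior on $\mathbf s$ conditioned on $s_i=\pm1$, and sum over $i$. The squared Bayes risk is at least $ca\asymp N^{-2/(d+4)}$. ∎

## 4. Appendix: Entropy, Stability and Testing

The following tools are known in substance. We prove them in the forms used above. The potential of any $T\in\mathcal T$ is extended to $\mathbb R^d$ as the supremum of the affine functions in (3). The extension is convex and $C$-Lipschitz, and has $T(x)$ as a subgradient at each $x\in\Omega$. Its Laplacian is a non-negative measure, whose mass on any fixed bounded set is at most $C$ by integration by parts.

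**Lemma 4.1.** *The $\eta$-entropies of $\mathcal T_L$ in the uniform norm and of $\mathcal T$ in $L^2(\Omega)$ are at most $C\eta^{-d}$.*

*Proof.* The first statement is the classical bound for bounded Lipschitz functions [18, Theorem 2.7.1]. By Bronshtein's theorem [3], uniformly bounded and uniformly Lipschitz convex functions on a cube have $\eta^2$-entropy at most $C\eta^{-d}$ in the uniform norm. Apply this to the potentials, normalised to vanish at the origin, on a cube supporting a smooth cutoff $\zeta\ge\mathbf 1_\Omega$. If $f$ is the difference of two potentials, then

$$\int\zeta|\nabla f|^2=-\int f\zeta\,d(\Delta f)-\int f\langle\nabla\zeta,\nabla f\rangle\le C\|f\|_\infty,$$

with the norm taken over the cube. This proves the second statement. ∎

**Lemma 4.2** (cf. [11, 14]). *Let $T\in\mathcal T$ and $\rho=\rho(T,T_0)$. Then $\|T-T_0\|^2_{L^2(Q)}$ is at most $C\rho$ in case (a), and at most $C\sqrt\rho$ in case (b).*

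*Proof.* By convexity, $d_{\mathcal W}(T\#Q,T_0\#Q)\le\rho\le D$. By gluing, there are $X,X'$, each with law $Q$, such that $\mathbb E|T_0X-TX'|^2\le\rho^2$. By the triangle inequality, it suffices to bound $\mathbb E|T_0X-T_0X'|^2$.

Put $\mathcal D_0(x',x)=\varphi_0(x')-\varphi_0(x)-\langle T_0x,x'-x\rangle\ge0$, and define $\mathcal D$ likewise from $T$. As $X$ and $X'$ have the same law,

$$\mathbb E\mathcal D_0(X',X)+\mathbb E\mathcal D(X,X')=\mathbb E\langle T_0X-TX',X-X'\rangle\le D\rho.$$

For every $w\in\mathbb R^d$, the subgradient inequality at $x$ gives

$$\mathcal D_0(x',x)\ge\langle T_0x-T_0x',w\rangle-q(w),\qquad q(w)=\mathcal D_0(x'+w,x').\tag{12}$$

In case (a), $q(w)\le L|w|^2/2$. Optimising over $w$ gives $|T_0x-T_0x'|^2\le2L\,\mathcal D_0(x',x)$, which suffices.

In case (b), let $k\ge D$. Let $G$ be the set of $x'\in\Omega$ such that $\Delta\varphi_0(B(x',r))\le k\operatorname{vol}B(x',r)$ for all $r\le2$. The Hardy–Littlewood maximal inequality gives $Q(G^c)\le C/k$. For $x'\in G$, the mean of $q$ over the sphere of radius $r\le2$ is

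$$\int_0^r\frac{\Delta\varphi_0(B(x',r'))}{\operatorname{area}\partial B(x',r')}\,dr'\le\frac{kr^2}{2d}.$$

Since $q$ is convex and non-negative, $q(w)$ is at most its mean over $B(w,|w|)$, and hence at most $2^d$ times its mean over $B(0,2|w|)$. Thus $q(w)\le2^{d+1}k|w|^2$ for $|w|\le1$. Taking $w=(T_0x-T_0x')/(2^{d+2}k)$ in (12) gives $|T_0x-T_0x'|^2\le Ck\,\mathcal D_0(x',x)$ for $x'\in G$. Therefore

$$\mathbb E|T_0X-T_0X'|^2\le C(k\rho+1/k).$$

Choose $k=D\sqrt{D/\rho}$, or let $k\to\infty$ if $\rho=0$. ∎

**Lemma 4.3** (cf. [2, 16]). *Given a system (6), there is an optimal map on $\mathbb R^d$ that equals $y_i$ on $X_i$ and takes values in the convex hull of the slopes. If $\kappa>0$, it can be chosen $1/(2\kappa)$-Lipschitz.*

*Proof.* If $\kappa=0$, take the slope of the first function attaining $\max_iA_i$. Otherwise write $A_i(x)=\langle x,y_i\rangle-\psi_i$, and define

$$\psi(y)=\sup_{i,\ x\in X_i}\big\{\psi_i+\langle x,y-y_i\rangle+\kappa|y-y_i|^2\big\}$$

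on the convex hull, and $\psi=+\infty$ outside it. By (6), $\psi(y_i)=\psi_i$ whenever $X_i$ is non-empty, and so $X_i\subset\partial\psi(y_i)$. Since $\psi$ is $2\kappa$-strongly convex, the gradient of its Legendre transform has the required properties. ∎

**Lemma 4.4.** *Let $J\sim\mathrm{Bin}(K,1/2)$ and $Z\sim N(0,1)$ be independent, and let $a\ge0$. The laws of $aJ+Z$ given that $J$ is even and given that $J$ is odd are within $(a\sqrt K/2)^K$ in total variation.*

*Proof.* Let $\phi$ be the standard normal density. The two densities differ by

$$2^{1-K}\sum_{j=0}^K(-1)^j\binom Kj\phi(x-ja)=2^{1-K}\int_{[0,a]^K}\phi^{(K)}(x-t_1-\dots-t_K)\,dt.$$

The $K$th Hermite polynomial has second moment $K!$ under $\phi$, so $\|\phi^{(K)}\|_1\le\sqrt{K!}\le K^{K/2}$. Integrating over $x$ gives the bound. ∎

**Lemma 4.5** (two fuzzy hypotheses, cf. [17, Section 2.7.4]). *Consider two priors with a common design, under which $T_0=S_+$ and $T_0=S_-$, respectively, on a set $G$. Let $\mathbb P_\pm$ be the marginal laws of the sample. Every estimator satisfies*

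$$\frac12\sum_{s=\pm}\mathbb E_s\int_G|\hat T-T_0|^2\,dQ\ge\frac{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)}8\int_G|S_+-S_-|^2\,dQ.$$

*Proof.* Select whichever of $S_\pm$ is closer to $\hat T$ in $L^2(G,Q)$. A wrong selection entails a loss of at least a quarter of the integral on the right. The two error probabilities sum to at least $1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)$. ∎
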